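# Fair Classification with Feature-Dependent Noise in Protected Attributes: An Algorithm with Provable Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that learns a fair classifier when protected attributes and labels are misreported with unknown probabilities that vary from person to person. It handles non-binary attributes, all linear-fractional fairness metrics and arbitrary feature distributions, and it uses no optimization oracle. We assume that outcomes within each group follow a monotone single-index model, such as a logistic model or a halfspace. In quasi-polynomial time, the algorithm matches the Bayes-optimal fair classifier up to an excess error that is minimax optimal within a constant factor. In polynomial time, it loses a further factor that is an arbitrarily small power of the problem size. The guarantee is governed by the rates at which people are misreported *into* each group. Under the Learning with Errors assumption, no polynomial-time algorithm can replace this quantity by the probability that a person is misreported.

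## 1 Introduction

Group fairness constraints are stated in terms of protected attributes, and recorded attributes are often wrong. Celis, Huang, Keswani and Vishnoi [8] showed how to correct the constraints when type $i$ is recorded as type $j$ with a known probability $H_{ij}$ that is the same for everyone. They proved that an optimizer of the corrected program is both accurate and fair.

Two difficulties remain. The first concerns the noise. When race is imputed from a name and an address, or when people choose what to disclose, the error probability depends on the individual and is unknown. Labels may be wrong as well. Feature-dependent noise for non-binary attributes, and joint noise in attributes and labels, are both posed as open directions in [8].

The second difficulty is computation. The program of [8] is non-convex and is solved heuristically. The same is true of its successor for adversarial perturbations [9]. Their theorems describe a global optimizer but give no efficient way to find one.

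We ask whether a near-optimal fair classifier can be *computed* under unknown, feature-dependent noise, with no assumption on the distribution of the features.

### 1.1 Our contributions

Suppose that anyone outside group $j$ is recorded in group $j$ with probability at most $\eta_j$, and let $\rho=\sum_j\eta_j$. Suppose that labels are flipped with probability at most $\zeta$. Within these bounds, the noise may depend arbitrarily on the features and the true label. Let $\Pi=dbp/\varepsilon$, where there are $d$ features of $b$ bits, $p$ groups and an accuracy parameter $\varepsilon$.

1. **An algorithm (Theorem 3.3).** For every $k\ge1$, in time $\Pi^{O(k)}$, we find an approximately fair classifier with excess error $O(\Pi^{1/k}\rho+\zeta)+\varepsilon$. Taking $k=\lceil\log_2\Pi\rceil$ gives $O(\rho+\zeta)+\varepsilon$. The benchmark is the best of *all* fair classifiers that see the true attribute. Our classifier sees only the noisy attribute, in training and in deployment.
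2. **Statistical optimality (Theorem 3.5).** Excess error $\Omega(\rho+\zeta)$ is unavoidable, even with infinite data. The dependence of the fairness guarantee on $\eta_j$ is also necessary.
3. **A computational barrier (Theorem 3.6).** With unlimited computation, the probability that a person is misreported controls the error. We give instances where this probability is $o(1)$ for everyone, yet error $\rho/8$ is computationally out of reach for constant $\rho$.

To our knowledge, no subexponential-time algorithm with excess error $O(\rho+\zeta)$ was known in this model, even for two linearly separable groups.

### 1.2 Techniques

Among the people recorded in group $j$, the intruders follow other groups' models. Where group $j$ is rare, they can be the majority. Seen from inside the recorded group, the contamination is therefore adversarial, and learning halfspaces under adversarial contamination is hard [11, 24].

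The people recorded in *other* groups provide the missing information. The distribution of the intruders is dominated by $\eta_j$ times the distribution of the whole population, which we can sample. We partition the feature space into cells on which neither the recorded membership nor the recorded label correlates with low-degree polynomials. We then prove that group $j$'s true outcome probability is nearly constant on such a cell (Lemma 3.7).

Let $t$ be the group's unknown score, suitably centered. If the outcome probability varies on a cell, it correlates with every odd power $t^r$. Intruders can hide this correlation only if the absolute moment $\mathbb E|t|^r$ is much larger in the population than in the recorded group. We cannot test this, because $|t|^r$ is not a polynomial. However, the even moments do agree. A pigeonhole argument finds an odd $r$ at which the even moments nearly determine the absolute moment.

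Fairness is then imposed by linear programming over the cells.

### 1.3 Related work

**Noise-tolerant fair classification.** Flipping noise is studied in [1, 8, 21, 23]. Wang et al. [25] use robust optimization, with guarantees that need a minimization oracle. Celis, Mehrotra and Vishnoi [9] allow an $\eta$-fraction of the attributes to be changed adversarially. They obtain excess error about $2\eta$ relative to a class of bounded VC-dimension, and fairness loss $O(\eta/\lambda)$; see also [20]. Bounds of our order were thus known to be statistically attainable, and our contribution is algorithmic. Theorem 3.6 shows that, under the same cryptographic assumption, the guarantee of [9] cannot be attained in polynomial time for group-specific halfspaces.

**Fair classification.** Our second stage is a post-processing step in the spirit of [16]. The reduction of linear-fractional constraints to a family of linear ones is from [7].

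**Noise in labels.** Diakonikolas, Gouleakis and Tzamos [12] learn halfspaces under Massart noise in polynomial time. Chen et al. [10] extend this to generalized linear models. These results need a pointwise bound on the label noise, which fails inside a recorded group. Our hardness proof uses the polynomial decoding of lattice samples from [13, 24].

**Single-index models.** Kalai [19] learns monotone Lipschitz single-index models by splitting and merging cells, following [22]. He uses the correlation between the label and the score, which is the case $r=1$ of our argument. Agnostic results assume bounded weights and moments [15] or Gaussian features [26].

**Other tools.** Our partition is a form of multicalibration [17], which was combined with constrained post-processing in [18]. Outlier removal is due to [4, 14]. The pigeonhole step is related to the way Barak, Kothari and Steurer [2] fix a scalar by reweighting with its powers.

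## 2 The model

Let $\mathcal X=\{x\in\mathbb Z^d:\|x\|_\infty\le2^b\}$, where $d,b\ge1$, and let $p\ge2$. An individual is a random triple $(X,Z,Y)\in\mathcal X\times[p]\times\{0,1\}$ of features, protected attribute and label. Write $\mu_j=\Pr[Z=j]$. The joint distribution of $(X,Z)$ is arbitrary.

**Noise model.** The learner observes independent copies of $(X,\hat Z,\hat Y)$.

**Definition 2.1 (Feature-dependent noise).** For each $(x,y)$ there is an unknown stochastic matrix $H(x,y)$ such that
$$\Pr[\hat Z=j\mid X=x,Y=y,Z=i]=H_{ij}(x,y),\qquad H_{ij}(x,y)\le\eta_j\ \text{ for } i\ne j .$$
Also, $\Pr[\hat Y\ne Y\mid X,Y,Z,\hat Z]\le\zeta\le 1$. We call $\rho=\sum_j\eta_j$ the *inflow rate* and assume $\rho\le1/2$.

Each person is misreported with probability at most $\rho$. Conversely, if each person is misreported with probability at most $\eta$, one can take $\rho\le p\eta$. One can take $\rho\le2\eta$ if errors are spread evenly over the other groups.

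**Assumption 1 (Single-index groups).** For each $j$ there are $w_j\in\mathbb R^d$ and a nondecreasing $\sigma_j:\mathbb R\to[0,1]$ such that $u_j(x):=\sigma_j(\langle w_j,x\rangle)$ satisfies
$$\big|\Pr[Y=1\mid X=x,Z=j]-u_j(x)\big|\le\zeta$$
whenever $\Pr[X=x,Z=j]>0$.

Both $w_j$ and $\sigma_j$ are unknown. We assume no norm bound, margin or continuity.

**Fair classification and fairness metrics.** A classifier is a function $f:\mathcal X\times[p]\to[0,1]$ giving the probability of predicting 1. Under *noisy deployment*, its prediction $F$ is drawn using $f(X,\hat Z)$. We write $\mathrm{Err}(f)=\Pr[F\ne Y]$.

**Definition 2.2 (Linear-fractional metrics [7, 8]).** Fix events $\xi,\xi'$ determined by $(F,Y)$. Define
$$q_j(f)=\Pr[\xi\mid\xi',Z=j],\qquad \Omega(f)=\frac{\min_jq_j(f)}{\max_jq_j(f)} .$$

Statistical rate, false positive rate and false discovery rate are examples. Error and fairness always refer to the *true* label and the *true* group. A superscript $\circ$ denotes *clean deployment*, in which $F$ is drawn using $f(X,Z)$. The target program is
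$$\min_{f:\mathcal X\times[p]\to[0,1]}\ \mathrm{Err}^\circ(f)\quad\text{s.t.}\quad\Omega^\circ(f)\ge\tau. \tag{TargetFair}$$

**Problem 1.** Given noisy samples and $\tau\in[0,1]$, compute a classifier whose error and fairness are close to those of an optimal solution of (TargetFair).

**Remark 2.3.** Problem 1 contains learning a halfspace $h$ under Massart noise. Let $Z\in\{1,2\}$ be uniform and independent of $X$. Label group 1 by $h$ and group 2 by $1-h$, and flip $Z$ with probability $\eta(X)$. Then $Y\oplus\mathbf 1\{\hat Z=2\}$ is $h(X)$ flipped with probability $\eta(X)$.

## 3 Framework and theoretical results

Let $f^\star$ be any feasible solution of (TargetFair), for instance an optimal one. We use a group-wise version of the assumption made in [8, 9].

**Assumption 2.** We are given $\lambda_1,\dots,\lambda_p>0$ such that $\Pr[\xi,\xi',Z=j]\ge\lambda_j$ for all $j$ when $f^\star$ is deployed cleanly.

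### 3.1 Our optimization framework

Write $\hat{\mathbb E}$ and $\hat{\Pr}$ for averages over the sample, and let $\bar x=(x,1)$. Put $L=\lceil\log_2((d+2)!)\rceil+(b+1)(d+1)$. Call $\bar w\in\mathbb R^{d+1}$ *admissible* if $\|\bar w\|_2\le2^L$ and $|\langle\bar w,\bar x\rangle|\ge1$ for all $x\in\mathcal X$.

For $\varepsilon_0\in(0,1/2]$, let
$$K=12\left\lceil (d+1)\ln\!\big(1+(d+1)4^{L+b}\big)/\varepsilon_0\right\rceil=O\big(d^2(b+\log 2d)/\varepsilon_0\big).$$

**Lemma 3.1 (Outlier removal; cf. [4, 14]).** Given a nonempty multiset $S\subseteq\mathcal X$, one can compute in polynomial time an invertible rational matrix $G$ such that $E=\{x:\|G\bar x\|_2\le1\}$ has the following properties.

1. $|S\setminus E|\le\varepsilon_0|S|$.
2. For every admissible $\bar w$ there is a unit vector $z$ such that $t(x)=\langle z,G\bar x\rangle$ is a positive multiple of $\langle\bar w,\bar x\rangle$ and $\sum_{x\in S\cap E}t(x)^2\ge|S|/K$.

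**Stage 1: a partition for each group.** For group $j$, set $A=\mathbf 1\{\hat Z=j\}$ and $B=A\hat Y$. The procedure below uses *all* samples, including those with $A=0$. Given an integer $m\ge1$, let
$$\ell=2m+2,\qquad e_*=\frac{\varepsilon_0}{4}(2K)^{-(m+1)},\qquad\gamma=\frac{\varepsilon_0e_*}{2(d+1)^{\ell}} .$$
Start with the single cell $\mathcal X$ and repeat these steps.

1. For each cell $C$, apply Lemma 3.1 to its sample points to get $G_C$ and $E_C$. Call $R_C=C\cap E_C$ the *core* of $C$. A cell with no sample points has an empty core.
2. Compute $\mathrm{viol}(C)=\max_{V,\phi}\big|\hat{\mathbb E}[(V-\bar V_C)\,\phi\,\mathbf 1_{R_C}]\big|$, taken to be 0 for an empty core. Here $V\in\{A,B\}$, $\bar V_C$ is the sample mean of $V$ on $R_C$, and $\phi$ ranges over the monomials of degree at most $\ell$ in $G_C\bar x$.
3. If $\sum_C\mathrm{viol}(C)\le\gamma$, output the partition into the sets $R_C$ and $C\setminus R_C$, and stop.
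4. Split each $C$ into $C\setminus R_C$, $R_C\cap\{\phi\ge\theta\}$ and $R_C\cap\{\phi<\theta\}$. Here $(V,\phi)$ attains the maximum in Step 2, and $\theta$ maximizes $\big|\hat{\mathbb E}[(V-\bar V_C)\mathbf 1_{R_C}\mathbf 1\{\phi\ge\theta\}]\big|$.
5. Merge all pieces whose sample means of $(A,B)$ lie in the same square of a grid of side $\gamma/4$. Pieces with no sample points are assigned mean $(0,0)$.

Let $\mathcal P_j$ be the output. This stage needs no information about the noise.

**Stage 2: linear programs.** Call $g$ *cellwise* if each $g(\cdot,j)$ is constant on the cells of $\mathcal P_j$. Let $\hat T_j(g)$ be the $2\times2$ table with entries $\hat{\Pr}[F=c,\hat Y=y,\hat Z=j]$, averaged over the randomness of $g$. Let $\widehat{\mathrm{num}}_j(g)$ and $\widehat{\mathrm{den}}_j(g)$ be the sums of its entries over $\xi\cap\xi'$ and over $\xi'$. Let $\widehat{\mathrm{Err}}(g)$ be the sum of the off-diagonal entries of all $p$ tables. All of these are affine in $g$.

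**Definition 3.2 (Cellwise program).** Given $\delta\in(0,1/10)$, let $s=\frac{1+\delta}{1-\delta}$. For a level $h$, consider
$$\begin{aligned}\min_{g\text{ cellwise}}\ \widehat{\mathrm{Err}}(g)\quad\text{s.t.}\quad&\widehat{\mathrm{num}}_j(g)\ge(1-\delta)\lambda_j,\\ &\tau hs^{-2}\,\widehat{\mathrm{den}}_j(g)\le\widehat{\mathrm{num}}_j(g)\le hs\,\widehat{\mathrm{den}}_j(g)\qquad\forall j\in[p].\end{aligned}\tag{CellFair}$$
We solve this linear program for every $h\in\{1,s^{-1},s^{-2},\dots\}$ with $h\ge\min_j\lambda_j$. The output $f^\Delta$ is the solution with the smallest objective value.

### 3.2 Main theorem: Performance of Program (CellFair)

**Theorem 3.3.** There is an absolute constant $c_0$ such that the following holds under Assumptions 1 and 2. Let $k\ge1$ be an integer and $\varepsilon,\omega\in(0,1)$. Put $\Pi=dbp/\varepsilon$ and $\Lambda=\Pi^{1/k}$. Suppose that $\delta\in(0,1/10)$ satisfies
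$$\delta\lambda_j\ \ge\ c_0\big(\Lambda\eta_j+(\rho+\zeta)\mu_j\big)+\varepsilon\qquad\text{for all }j. \tag{1}$$
With $m=2k$ and $\varepsilon_0=\varepsilon/(26p)$, the framework uses $\Pi^{O(k)}\,\mathrm{polylog}(2/\omega)$ samples and time. With probability at least $1-\omega$,
$$\mathrm{Err}(f^\Delta)\le\mathrm{Err}^\circ(f^\star)+c_0(\Lambda\rho+\zeta)+\varepsilon\qquad\text{and}\qquad\Omega(f^\Delta)\ge(1-10\delta)\,\tau .$$
The same bounds hold for $\mathrm{Err}^\circ(f^\Delta)$ and $\Omega^\circ(f^\Delta)$.

The running time omits a polynomial factor in the bit length of the numerical inputs.

**Remark 3.4 (Choice of $k$).** Any fixed $k$ gives polynomial time. For $k=\lceil\log_2\Pi\rceil$, we have $\Lambda\le2$ and the time is $\Pi^{O(\log\Pi)}$. If in addition $\lambda_j=\Theta(\mu_j)$ and $\varepsilon$ is small, the fairness loss is $O(\max_j\eta_j/\mu_j+\rho+\zeta)$. Neither loss then depends on the dimension, the weights or the links.

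### 3.3 Lower bounds

**Theorem 3.5 (Statistical limits).**

(a) Fix $\eta_1,\dots,\eta_p$ and $\zeta$. For every learner and every sample size, there is an instance satisfying Assumption 1 on which the expected error exceeds $\min_f\mathrm{Err}^\circ(f)$ by at least $\max\{\rho/16,\zeta/2\}$. This holds under either kind of deployment.

(b) Let $0<\eta\le\mu\le1/2$, and let the metric be statistical rate. There are two instances that satisfy Assumption 1, have $p=2$, $\eta_1=\eta$ and $\eta_2=\zeta=0$, and generate the same noisy distribution. Each has a classifier with $\Omega^\circ=1$ and $\mathrm{Err}^\circ=\eta/4$ that satisfies Assumption 2 with $\lambda_1=\lambda_2=3\mu/8$. Every $f$ with $\mathrm{Err}(f)<\mu/4$ has $\Omega(f)\le1-\eta/(16\mu)$ on one of them.

For the computational bound, we use the following hypothesis. It follows from the standard subexponential hardness of Learning with Errors [13, Section 2].

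**Hypothesis LWE.** Let $\mathbf s$ be uniform in $\{\pm1\}^n$. Consider samples $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+e\bmod1)$, where $\mathbf a$ is uniform in $[0,1)^n$ and $e$ is a centered Gaussian with standard deviation $O(1/n)$. For every constant $\nu<1$, no algorithm running in time $2^{O(n^\nu)}$ distinguishes these, with constant advantage, from uniform samples in $[0,1)^{n+1}$.

**Theorem 3.6 (Computational limits).** Assume Hypothesis LWE, and fix $\rho\in(0,1/2]$ and $c\in(0,1)$. Consider the instances in which:

- the inflow rate is $\rho$, $\zeta=0$, and $p,b=O(\log^4d)$;
- every group is labeled exactly by a halfspace;
- every individual is misreported with probability at most $1/\log d$.

No learner with training and evaluation time $d^{O(\log^cd)}$ achieves $\mathrm{Err}\le\rho/8$ with probability $2/3$ on all these instances, even without a fairness constraint.

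On the same instances, empirical risk minimization over group-specific halfspaces has error at most $1/\log d+\varepsilon$ with $O(pd/\varepsilon^2)$ samples. The obstacle is therefore purely computational.

### 3.4 Proof overview of Theorem 3.3

Fix a group, and write $\alpha(x)=\mathbb E[A\mid X=x]$ and $\beta(x)=\mathbb E[B\mid X=x]$. Section 5 shows that the model implies
$$|\beta(x)-u(x)\alpha(x)|\le\eta+\kappa\,\alpha(x)\qquad\text{almost surely}, \tag{2}$$
with $u=u_j$, $\eta=\eta_j$ and $\kappa=2\rho+3\zeta$. The term $\kappa\alpha(x)$ behaves like bounded label noise. The term $\eta$ is the difficult one, because it does not shrink with $\alpha(x)$.

The main lemma concerns a single cell.

**Lemma 3.7 (Matching moments force a nearly constant outcome probability).** Let $A,B\in\{0,1\}$ satisfy (2) for some $u:\mathcal X\to[0,1]$. Let $a,\pi\in[0,1]$, and let $t:\mathcal X\to\mathbb R$ satisfy:

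1. $u$ is a nondecreasing function of $t$, and $(u-\pi)t\ge0$;
2. $|t|\le1$ almost surely, and $\mathbb E[t^2]\ge1/(2K)$;
3. $|\mathbb E[(A-a)t^i]|\le e_*$ and $|\mathbb E[(B-a\pi)t^i]|\le e_*$ for $0\le i\le2m+2$.

Then
$$\mathbb E\big[A\,|u-\pi|\big]\le7(2K)^{1/(2m)}\eta+3\kappa\,\mathbb E[A]+3\varepsilon_0 .$$

Stage 1 ensures these hypotheses on most of the space. For a cell $C$ of its output, let $v(C)=\hat{\mathbb E}[B\mathbf 1_C]/\hat{\mathbb E}[A\mathbf 1_C]$, with $0/0=0$. We view $v$ as a function on $\mathcal X$.

**Lemma 3.8 (Performance of Stage 1).** Let $A,B\in\{0,1\}$ with $B\le A$. Stage 1 uses $N=(db/\varepsilon_0)^{O(m)}\log(2/\omega)$ samples and $\mathrm{poly}(N)$ time. With probability at least $1-\omega$, its output satisfies the following.

(a) $\sum_C|\hat{\mathbb E}[A\mathbf 1_C]-\mathbb E[A\mathbf 1_C]|\le\varepsilon_0$.

(b) If (2) holds for $u(x)=\sigma(\langle w,x\rangle)$, with $\sigma:\mathbb R\to[0,1]$ nondecreasing, then
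$$\mathbb E\big[A\,|u-v|\big]\le7(2K)^{1/(2m)}\eta+3\kappa\,\mathbb E[A]+6\varepsilon_0 .$$

By part (b), averaging *any* classifier over the cells changes its confusion tables only slightly. The average of $f^\star$ is therefore feasible for (CellFair), which yields the theorem.

## 4 Missing proofs in Section 3

### 4.1 Proof of Lemma 3.7

Let $M_i=\mathbb E|t|^i$, $M'_i=\mathbb E[\alpha|t|^i]$ and $\Lambda_0=(2K)^{1/(2m)}$. Note that $M'_0=\mathbb E[A]$. By hypothesis 2 and Jensen's inequality, $M_i\ge M_{2m+2}\ge(2K)^{-(m+1)}$ for $i\le2m+2$. Hence
$$e_*\le\varepsilon_0M_i/4\qquad(0\le i\le2m+2). \tag{3}$$

If $a\le\varepsilon_0$, then $\mathbb E[A]\le a+e_*\le2\varepsilon_0$, and the lemma follows. So assume $a>\varepsilon_0$. Hypothesis 3 and (3) give
$$\tfrac34aM_i\le M'_i\le\tfrac54aM_i\qquad\text{for even }i\le2m+2. \tag{4}$$

**Choosing an odd power.** Consider the ratios $Q_i=M_{2i+2}/M_{2i}$ for $0\le i\le m$. We have $Q_0\ge1/(2K)$ and $Q_m\le1$. So some $i<m$ has $Q_{i+1}/Q_i\le(2K)^{1/m}$. With $r=2i+1$, this says
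$$\sqrt{M_{r-1}M_{r+3}}\le\Lambda_0M_{r+1}.$$
The Cauchy–Schwarz and Hölder inequalities give
$$M_r\le\sqrt{M_{r-1}M_{r+1}},\qquad M'_{r+1}\le(M'_r)^{2/3}(M'_{r+3})^{1/3}.$$
The indices $0$, $r+1$ and $r+3$ are even and at most $2m+2$, so (4) applies to them. Therefore
$$\frac{M'_0M_r}{M'_r}\le\frac{M'_0\sqrt{M_{r-1}M_{r+1}M'_{r+3}}}{(M'_{r+1})^{3/2}}\le\Big(\frac53\Big)^{3/2}\frac{\sqrt{M_{r-1}M_{r+3}}}{M_{r+1}}\le3\Lambda_0. \tag{5}$$
Also $M'_r\ge M'_{2m+2}\ge\frac34aM_{2m+2}$. By (3) and (4),
$$2e_*M'_0/M'_r\le\varepsilon_0. \tag{6}$$

**A lower bound on the correlation.** Let $D_\pm=\mathbb E[\alpha(u-\pi)_\pm]$, where the subscripts denote positive and negative parts. The functions $(u-\pi)_+$ and $t_+^r$ are both nondecreasing in $t$. The functions $(u-\pi)_-$ and $t_-^r$ are both nonincreasing in $t$. Chebyshev's association inequality, under the probability measure with density $\alpha/M'_0$, gives
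$$\mathbb E[\alpha(u-\pi)_\pm t_\pm^r]\ge D_\pm\,\mathbb E[\alpha t_\pm^r]/M'_0 .$$
Since $r$ is odd and $(u-\pi)t\ge0$, adding these two inequalities yields
$$\mathbb E[\alpha(u-\pi)t^r]\ge\min\{D_+,D_-\}\,M'_r/M'_0. \tag{7}$$

**An upper bound on the correlation.** We have $B-\pi A=(B-a\pi)-\pi(A-a)$. Hypothesis 3 thus gives $|\mathbb E[(\beta-\pi\alpha)t^i]|\le2e_*$. Together with (2),
$$|\mathbb E[\alpha(u-\pi)t^i]|\le2e_*+\eta M_i+\kappa M'_i\qquad(0\le i\le 2m+2). \tag{8}$$

Combining (7) with (8) for $i=r$, and using (5) and (6), we get
$$\min\{D_+,D_-\}\le\varepsilon_0+3\Lambda_0\eta+\kappa M'_0 .$$
Taking $i=0$ in (8) gives $|D_+-D_-|\le\varepsilon_0+\eta+\kappa M'_0$. Finally,
$$\mathbb E[A|u-\pi|]=D_++D_-=2\min\{D_+,D_-\}+|D_+-D_-|,$$
and the lemma follows because $\Lambda_0\ge1$. ∎

### 4.2 Proof of Lemma 3.1

Let $K_0=K/12$. For $S'\subseteq S$, define
$$\Sigma(S')=\sum_{x\in S'}\bar x\bar x^\top+|S|4^{-L}I .$$
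Start with $S'=S$. While some $x\in S'$ has $\bar x^\top\Sigma(S')^{-1}\bar x>K_0/|S|$, remove it.

Each removal multiplies $\det\Sigma$ by $1-\bar x^\top\Sigma^{-1}\bar x<e^{-K_0/|S|}$. The eigenvalues of $\Sigma$ always lie between $|S|4^{-L}$ and $|S|(4^{-L}+(d+1)4^b)$. So the number of removals is at most
$$(|S|/K_0)(d+1)\ln\big(1+(d+1)4^{L+b}\big)\le\varepsilon_0|S| .$$

For the final $S'$, let $M=(|S|/K_0)\Sigma(S')^{-1}$. Compute its rational $LDL^\top$ factorization, and round each entry of the diagonal factor down to a power of 4. This gives a rational $G$ with $M/4\preceq G^\top G\preceq M$. Then $S'\subseteq E$, which proves the first property.

Let $\bar w$ be admissible, and put $z=G^{-\top}\bar w/\|G^{-\top}\bar w\|_2$. Then $t(x)=\langle\bar w,\bar x\rangle/\|G^{-\top}\bar w\|_2$. Admissibility gives $\sum_{S'}\langle\bar w,\bar x\rangle^2\ge|S'|\ge|S|/2$. Therefore
$$\|G^{-\top}\bar w\|_2^2\le4\bar w^\top M^{-1}\bar w\le\frac{4K_0}{|S|}\Big(\sum_{S'}\langle\bar w,\bar x\rangle^2+|S|\Big)\le\frac{K}{|S|}\sum_{S'}\langle\bar w,\bar x\rangle^2 .$$
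This proves the second property. ∎

### 4.3 Proof of Lemma 3.8

We first show that admissible vectors suffice.

**Claim 4.1.** Let $u(x)=\sigma(\langle w,x\rangle)$ with $\sigma$ nondecreasing, and let $\pi\in[0,1]$. There is an admissible $\bar w$ such that $u$ is a nondecreasing function of $\langle\bar w,\bar x\rangle$ on $\mathcal X$, and $(u(x)-\pi)\langle\bar w,\bar x\rangle\ge0$ on $\mathcal X$.

*Proof.* Consider the following inequalities in $\bar w$, for $x,x'\in\mathcal X$:

- $\langle\bar w,\bar x\rangle\ge1$ if $u(x)>\pi$;
- $\langle\bar w,\bar x\rangle\le-1$ if $u(x)\le\pi$;
- $\langle\bar w,\bar x-\bar x'\rangle\ge1$ if $u(x)>u(x')$.

The set $\mathcal X$ is finite, and $u(x)>u(x')$ implies $\langle w,x\rangle>\langle w,x'\rangle$. So a large multiple of $(w,-\theta)$ is a solution for a suitable $\theta$. The coefficients are integers of absolute value at most $2^{b+1}$. Applying Cramer's rule to a minimal face gives a solution whose entries have absolute value at most $(d+1)!\,2^{(b+1)(d+1)}$. Its norm is at most $2^L$. ∎

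**Termination.** Let $\Phi$ be the empirical mean squared distance from $(A,B)$ to its cell mean. Initially $\Phi\le1/2$.

On a core we have $|\phi|\le1$, so $\phi=-1+\int_{-1}^1\mathbf 1\{\phi\ge\theta\}\,d\theta$. Also, $V-\bar V_C$ has sample mean zero there. Hence the piece $R'=R_C\cap\{\phi\ge\theta\}$ chosen in Step 4 satisfies
$$|\hat{\mathbb E}[(V-\bar V_C)\mathbf 1_{R'}]|\ge\mathrm{viol}(C)/2 .$$
Splitting $C$ therefore lowers $\Phi$ by at least $\mathrm{viol}(C)^2/(4\hat{\Pr}[C])$. By Cauchy–Schwarz, the total decrease exceeds $\gamma^2/4$.

Merging raises $\Phi$ by at most the squared diameter of a grid square, which is $\gamma^2/8$. So Steps 4 and 5 run at most $4/\gamma^2$ times, and each round starts with at most $W=25/\gamma^2$ cells. We have $1/\gamma=(db/\varepsilon_0)^{O(m)}$. Every number computed in a round depends only on the sample points in one cell, so bit lengths stay polynomial. This gives the running time.

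**Uniform convergence.** Consider an output cell, possibly intersected with one more polynomial inequality of degree at most $\ell$. Such a set is decided by a branching program with $J=O(\gamma^{-4})$ nodes, each testing a polynomial inequality of degree at most $\ell$.

A single test induces at most $(N+1)^{(d+1)^\ell}$ patterns on $N$ points, and there are $J^{O(J)}$ ways to connect the nodes. So the logarithm of the growth function of these sets is $O(J(d+1)^\ell\log(NJ))$. This remains true if we also allow intersection with $\{A=1\}$ or $\{B=1\}$.

Let $\gamma'=\gamma/(6W)$. By the Vapnik–Chervonenkis inequality (see [5]), for $N$ as stated and with probability at least $1-\omega$, all these events have empirical probability within $\gamma'$ of their true probability. Assume this from now on. Part (a) follows, since $2W\gamma'\le\varepsilon_0$.

Let $R=R_C$ be a final core, and let $P$ be any polynomial of degree at most $\ell$ with $|P|\le1$ on $R$. Writing $P=-1+\int_{-1}^1\mathbf 1\{P\ge\theta\}\,d\theta$ gives
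$$|\hat{\mathbb E}[VP\mathbf 1_R]-\mathbb E[VP\mathbf 1_R]|\le3\gamma'\qquad\text{for }V\in\{1,A,B\}. \tag{9}$$

**Applying Lemma 3.7.** For a nonempty final core $R=R_C$, put $a=\bar A_C$ and $\pi=v(R)$, so that $\bar B_C=a\pi$. Take $\bar w$ from Claim 4.1, and then $t=\langle z,G_C\bar x\rangle$ from Lemma 3.1. We have $|t|\le1$ on $R$.

For $i\le\ell$, the polynomial $t^i$ is a combination of the tested monomials whose coefficients have total absolute value at most $(d+1)^\ell$. Define
$$e_R=(d+1)^\ell\,\mathrm{viol}(C)+6\gamma' .$$
By (9) and Lemma 3.1, for $0\le i\le\ell$,
$$|\mathbb E[(A-a)t^i\mathbf 1_R]|\le e_R,\qquad|\mathbb E[(B-a\pi)t^i\mathbf 1_R]|\le e_R,\qquad\mathbb E[t^2\mathbf 1_R]\ge\Pr[R]/K-e_R .$$

Call $R$ *good* if $e_R\le e_*\Pr[R]$. Since $e_*\le1/(2K)$, the distribution conditioned on a good core satisfies all hypotheses of Lemma 3.7. The good cores therefore contribute at most
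$$7(2K)^{1/(2m)}\eta+3\kappa\,\mathbb E[A]+3\varepsilon_0$$
to $\mathbb E[A|u-v|]$.

The stopping rule gives $\sum_Re_R\le2(d+1)^\ell\gamma=\varepsilon_0e_*$. So the remaining cores have total probability at most $\varepsilon_0$. The points outside all cores have probability at most $\varepsilon_0+W\gamma'\le2\varepsilon_0$. Since $A|u-v|\le1$, part (b) follows. ∎

## 5 Proof of Theorem 3.3

**Verifying (2).** Fix $j$, and condition throughout this step on $X=x$. We have
$$\alpha(x)\ge(1-\rho)\Pr[Z=j\mid x],\qquad\text{so}\qquad\Pr[Z=j\mid x]\le2\alpha(x).$$
Write $I=\mathbf 1\{Z=j\}$. Then
$$\beta(x)-u_j(x)\alpha(x)=\mathbb E[A(\hat Y-Y)\mid x]+\mathbb E[I(Y-u_j)\mid x]+\mathbb E[(A-I)(Y-u_j)\mid x].$$
In absolute value, the three terms are at most $\zeta\alpha(x)$, $2\zeta\alpha(x)$ and $\eta_j+2\rho\alpha(x)$. So (2) holds with $\eta=\eta_j$ and $\kappa=2\rho+3\zeta$.

Apply Lemma 3.8 to each group with failure probability $\omega/p$, and let $v_j$ be the resulting function. Since $K=O(\Pi^3)$ and $m=2k$, we have $(2K)^{1/(2m)}=O(\Lambda)$. Also $\mathbb E[A]\le\mu_j+\eta_j$. Hence
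$$r_j:=\mathbb E\big[\mathbf 1\{\hat Z=j\}\,|u_j-v_j|\big]\le O\big(\Lambda\eta_j+(\rho+\zeta)\mu_j\big)+6\varepsilon_0 .$$
Directly from Definition 2.1,
$$e_j:=\Pr\big[\mathbf 1\{Z=j\}\ne\mathbf 1\{\hat Z=j\}\big]\le\eta_j+\rho\mu_j .$$

**Comparing tables.** For a number $z\in[0,1]$, write $z^{(1)}=z$ and $z^{(0)}=1-z$. Let $T_j(f)$ and $T_j^\circ(f)$ be the tables with entries $\Pr[F=c,Y=y,Z=j]$ under noisy and clean deployment. Define a third table by
$$U_j(f)_{c,y}=\mathbb E\big[\mathbf 1\{\hat Z=j\}\,f(X,j)^{(c)}\,v_j(X)^{(y)}\big].$$
Let $\|\cdot\|_1$ denote the sum of the absolute values of the entries. For every classifier $f$,
$$\|T_j(f)-T_j^\circ(f)\|_1\le2e_j,\qquad\|T_j^\circ(f)-U_j(f)\|_1\le2\zeta\mu_j+e_j+2r_j .$$
The first bound holds because the two deployments agree when $\hat Z=Z$. For the second, make three replacements in turn: $\Pr[Y=1\mid X,Z=j]$ by $u_j$, then $\mathbf 1\{Z=j\}$ by $\mathbf 1\{\hat Z=j\}$, then $u_j$ by $v_j$.

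For cellwise $g$, the definition of $v_j$ gives
$$\hat T_j(g)_{c,y}=\sum_{C\in\mathcal P_j}\hat{\mathbb E}[A\mathbf 1_C]\,g(C,j)^{(c)}\,v_j(C)^{(y)} .$$
So $\|\hat T_j(g)-U_j(g)\|_1\le\varepsilon_0$ by Lemma 3.8(a).

Define the cellwise classifier $g^\star(C,j)=\mathbb E[f^\star(X,j)\mid X\in C,\hat Z=j]$, with an arbitrary value if the conditioning event is null. Since $v_j$ is constant on cells, $U_j(g^\star)=U_j(f^\star)$.

Let $\Delta_j=3e_j+2r_j+2\zeta\mu_j+\varepsilon_0$. We have shown that
$$\|\hat T_j(g^\star)-T_j^\circ(f^\star)\|_1\le\Delta_j, \tag{10}$$
and that every cellwise $g$ satisfies
$$\|\hat T_j(g)-T_j(g)\|_1\le\Delta_j,\qquad\|\hat T_j(g)-T_j^\circ(g)\|_1\le\Delta_j. \tag{11}$$
For a large enough absolute constant $c_0$,
$$\Delta_j\le\frac{c_0}4\big(\Lambda\eta_j+(\rho+\zeta)\mu_j\big)+\frac{\varepsilon}{2p}.$$
Thus $\Delta_j\le\delta\lambda_j$ by (1), and $2\sum_j\Delta_j\le c_0(\Lambda\rho+\zeta)+\varepsilon$.

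**Feasibility of $g^\star$.** The numerator and denominator of $q_j^\circ(f^\star)$ are both at least $\lambda_j$. By (10), $\widehat{\mathrm{num}}_j(g^\star)$ and $\widehat{\mathrm{den}}_j(g^\star)$ are within a factor $1\pm\delta$ of them. So the first constraint of (CellFair) holds, and $\widehat{\mathrm{num}}_j(g^\star)/\widehat{\mathrm{den}}_j(g^\star)$ is within a factor $s$ of $q_j^\circ(f^\star)$.

Choose the level $h$ with $h/s<\max_jq_j^\circ(f^\star)\le h$. This level is tried, because $q_j^\circ(f^\star)\ge\lambda_j$. Every $q_j^\circ(f^\star)$ lies in $[\tau h/s,\,h]$, so $g^\star$ is feasible at level $h$.

**Accuracy.** By (11), the optimality of $f^\Delta$, and (10),
$$\mathrm{Err}(f^\Delta)\le\widehat{\mathrm{Err}}(g^\star)+\sum_j\Delta_j\le\mathrm{Err}^\circ(f^\star)+2\sum_j\Delta_j .$$

**Fairness.** The first constraint gives
$$\Delta_j\le\tfrac{\delta}{1-\delta}\,\widehat{\mathrm{num}}_j(f^\Delta)\le\tfrac{\delta}{1-\delta}\,\widehat{\mathrm{den}}_j(f^\Delta).$$
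By (11), the true numerator and denominator of $q_j(f^\Delta)$ each lie between $\frac{1-2\delta}{1-\delta}$ and $\frac1{1-\delta}$ times their empirical versions. Hence
$$(1-2\delta)\,\tau hs^{-2}\le q_j(f^\Delta)\le hs/(1-2\delta)\qquad\text{for all }j,$$
where $h$ is now the level that produced $f^\Delta$. Since $1/s\ge1-2\delta$,
$$\Omega(f^\Delta)\ge(1-2\delta)^5\tau\ge(1-10\delta)\tau .$$
The second inequality in (11) gives the same conclusions for clean deployment.

Finally, (1) implies $\delta\ge\varepsilon$ and $\lambda_j\ge\varepsilon$. So there are $\mathrm{poly}(1/\varepsilon)$ linear programs, each with $\Pi^{O(k)}$ variables. ∎

## 6 Proofs of the lower bounds

### 6.1 Proof of Theorem 3.5

**(a)** Let $X$ be constant, so that Assumption 1 holds. Suppose that $\eta_1$ is the smallest bound, and fix bits $y_2,\dots,y_p$.

Let $\hat Z=j$ with probability $\eta_j/2$ for each $j\ge2$, and let $\hat Z=1$ otherwise. Let $Y=\hat Y$ be a uniform bit independent of $\hat Z$. Set $Z=\hat Z$ if $\hat Z\ge2$ and $Y=y_{\hat Z}$, and set $Z=1$ otherwise. Only group 1 is ever misreported. Since $\Pr[Z=1\mid Y]\ge3/4$, we have $H_{1j}\le\eta_j$.

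The noisy distribution does not depend on the bits $y_j$. Group $j\ge2$ has mass $\eta_j/4$ and constant label $y_j$. Averaging over uniform bits, the excess error under clean deployment is at least $\sum_{j\ge2}\eta_j/8\ge\rho/16$. Under noisy deployment every classifier has error $1/2$, while $\min_f\mathrm{Err}^\circ(f)\le\frac12-\sum_{j\ge2}\eta_j/8$.

For the bound in $\zeta$, let $\hat Z=Z$ be independent of $Y$, and let $\Pr[Y=1]=(1\pm\zeta)/2$. Flipping the likelier label with probability $\zeta/(1+\zeta)$ makes $\hat Y$ uniform. Averaged over the two signs, the excess error is $\zeta/2$.

**(b)** Let $Y=X$ be a uniform bit. In instance $i\in\{0,1\}$, set
$$\Pr[Z=1\mid X=i]=\mu-\eta/2,\qquad\Pr[Z=1\mid X=1-i]=\mu .$$
Members of group 2 with $X=i$ are recorded in group 1 with probability $\frac{\eta/2}{1-\mu+\eta/2}\le\eta$. There is no other noise. In both instances, $\hat Z$ is independent of $X$ and $\Pr[\hat Z=1]=\mu$.

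Start from the prediction $X$, and flip it on mass $\eta/8$ in each true group so that both acceptance rates equal $1/2$. This gives the required classifier.

Now take any $f$, and let $g=f(1,1)-f(0,1)$. In both instances $\mathrm{Err}(f)\ge\mu(1-g)/2$. So $\mathrm{Err}(f)<\mu/4$ forces $g>1/2$. The acceptance rates in instance $i$ are
$$q_1^{[i]}=\frac{(\mu-\eta/2)f(i,1)+\mu f(1-i,1)}{2\mu-\eta/2},\qquad q_2^{[i]}=\frac{(1-\mu)\big(f(0,2)+f(1,2)\big)+(\eta/2)f(i,1)}{2-2\mu+\eta/2}.$$
Thus $q_1^{[0]}-q_1^{[1]}\ge\eta/(8\mu)$ and $q_2^{[0]}\le q_2^{[1]}$. In one of the two instances, $|q_1-q_2|\ge\eta/(16\mu)$. The claim follows from $\Omega\le1-|q_1-q_2|$. ∎

### 6.2 Proof of Theorem 3.6

Choose constants $\theta>1/2$ and $\nu<1$ with $\theta(1+c)<\nu$. Let $n$ be large, $R=\lceil n^\theta\rceil$ and $Q=16(n+1)$.

**Encoding a bit.** Given a fresh sample $(\mathbf a,a')$, encode a bit $y$ as
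$$\mathbf z=\big\lfloor Q\cdot\big(\mathbf a,\ (a'+y/2)\bmod1\big)\big\rfloor\in\{0,\dots,Q-1\}^{n+1}.$$
If the sample is uniform, then $\mathbf z$ is independent of $y$.

Suppose instead that the sample has secret $\mathbf s$. Put
$$T(\mathbf z)=\frac1Q\Big(z_{n+1}-\sum_{i\le n}s_iz_i\Big),\qquad T_0=-\frac12\sum_{i\le n}s_i .$$
Rounding changes $T$ by at most $1/16$. So when $|e|\le1/16$, the value $T(\mathbf z)$ is within $1/8$ of $y/2+\mathbb Z$. By Hoeffding's inequality, $|T(\mathbf z)-T_0|\le R$ except with probability $2e^{-2(R-2)^2/n}$.

Take the polynomial with simple roots at the $4R$ points of $\frac14+\frac12\mathbb Z$ in $[T_0-R,T_0+R]$. Choose its sign so that, in this interval, it is positive near $\frac12+\mathbb Z$ and negative near $\mathbb Z$. Its sign at $T(\mathbf z)$ defines a halfspace $h$ in the features $(1,\mathbf z)^{\otimes4R}$. For either value of $y$,
$$\Pr[h(\mathbf z)\ne y]\le e^{-n^{\Omega(1)}}.$$

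**The instance.** Let $r=n^2$ and $p=r+2$. Generate an individual as follows.

1. Draw a uniform bit $Y$ and independent encodings $\mathbf z_1,\dots,\mathbf z_r$ of it. Let $X$ be the concatenation of their feature vectors.
2. With probability $\rho/2$, let $\hat Z$ be uniform in $[r]$. Otherwise let $\hat Z=r+1+Y$.
3. Let $\mathrm{Bad}=\{j\in[r]:h(\mathbf z_j)\ne Y\}$. Set $Z=r+1+Y$ if $\hat Z\in\mathrm{Bad}$, and $Z=\hat Z$ otherwise.

The observed triple $(X,\hat Z,Y)$ comes from Steps 1 and 2, which do not use $\mathbf s$. Each group $j\le r$ is labeled exactly by $h(\mathbf z_j)$. The last two groups have constant labels.

Given $(X,Y)$, only group $r+1+Y$ is misreported, and this group has conditional probability at least $1-\rho/2$. Its members are recorded in each $j\in\mathrm{Bad}$ with probability at most $\frac{\rho/(2r)}{1-\rho/2}\le\rho/r$. So we can take $\eta_j=\rho/r$ for $j\le r$, and $\eta_j=0$ for the last two groups.

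We have $\Pr[|\mathrm{Bad}|>n]\le(re^{-n^{\Omega(1)}})^n\le2^{-n}$. Condition the distribution on $|\mathrm{Bad}|\le n$. This event depends only on $(X,Y)$, so the noise matrices do not change. Every individual is now misreported with probability at most $\rho/n$.

The dimension is $d=r(n+2)^{4R}$, so $\log d=\Theta(n^\theta\log n)$. Hence $b=O(\log d)$, $p=O(\log^4d)$ and $\rho/n\le1/\log d$. The conditioned distribution is therefore one of the instances in the theorem.

**The distinguisher.** Suppose the learner exists. Its running time is $d^{O(\log^cd)}\le2^{O(n^\nu)}$. Run it on data from Steps 1 and 2, and estimate its error on $n$ further individuals. Accept if the estimate is below $3\rho/16$.

If the samples have a secret, the data are within total variation distance $2^{O(n^\nu)-n}$ of data from the conditioned instance. We then accept with probability at least $2/3-o(1)$.

If the samples are uniform, then $Y$ is independent of $(X,\hat Z)$ on the event $\hat Z\le r$. Every classifier has error at least $\rho/4$, and we accept with probability $o(1)$. This contradicts Hypothesis LWE. ∎

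## 7 Conclusion, limitations & future work

For single-index groups, a nearly Bayes-optimal fair classifier can be computed under unknown, feature-dependent noise in both attributes and labels, for every feature distribution. Up to a constant factor, the worst-case excess error is the inflow rate plus the label noise.

The constant-factor guarantee takes quasi-polynomial time and samples, and we do not know whether polynomial time suffices. Theorem 3.6 covers time $d^{O(\log^cd)}$ for $c<1$, which is slightly less than that algorithm uses. We have not optimized constants or run experiments. When the noise matrix is known and the same for everyone, the statistical guarantee of [8] is stronger than ours, since its losses vanish as the sample grows.

Our classifier is randomized and reads the recorded attribute at deployment. Natural next steps are classifiers that do not read the attribute, and outcomes that depend on several linear scores.
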